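\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Age of Job Minimization Is Whittle Indexable for Every Finite-Variance Service Time Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the job-assignment system of Banerjee and Ulukus, where a central server schedules jobs on task-specific machine networks with preemptive-resume service in order to minimize the weighted average age of job. They obtained indexability and the Whittle index for geometric service times, and left other distributions open. We prove indexability for every service time distribution with finite variance, and we give the index of every state in closed form. Both results extend to nondecreasing unbounded age penalties under a moment condition. If the server observes the progress of a job through a countable Markov chain, the passive sets remain nested, and the index, now possibly infinite, is given by an optimal stopping formula. For the weighted age, we then propose a wait-and-share (WS) policy. If every capacity is at least $K$, its optimality gap is at most an absolute constant times $\sqrt{\ln(2K)/K}\,(\Delta^*+\sum_j w_j/p_j)$, where $\Delta^*$ is the optimal cost, $w_j$ are the weights, and $p_j$ are the arrival probabilities. The Whittle index (WI) policy has no such guarantee. For every fixed capacity, we exhibit systems of $n$ identical users, with service time variance growing in $n$, on which it loses a factor $\Omega(n)$.
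\end{abstract}

\section{Introduction}
Latency-sensitive applications often hand their computations to specialized edge machines. When there are more requests than machines, a scheduler has to decide which jobs run and which are paused. Banerjee and Ulukus~\cite{BU} modeled this situation with a central server, several task-specific machine networks, and preemptive-resume service. They measured timeliness by the \emph{age of job}, the time that the current job of a user has spent at the server, and they treated the scheduling problem as a restless multi-armed bandit~\cite{Whittle}.

The main results of~\cite{BU}, Theorems~1 and~2 there, concern geometric service times. They state that the problem is indexable, and that a job of age $a$ has Whittle index
\begin{align}\label{eq:BU}
w\left(\frac{qa^2}{2}+\Big(1-\frac q2+\frac qp\Big)a+\frac1p\right),
\end{align}
where $w$ is the weight, $p$ the arrival probability, and $q$ the completion probability. With geometric service times, however, the stored progress of a paused job carries no information. For any other distribution, the state includes both the age and the attained service. For that case, \cite{BU} uses a numerical root search with a max-weight fallback, called the WIMWF policy, without establishing indexability. The recent survey~\cite{survey} describes the same approach.

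In this work, we settle the general case. We prove that the problem is indexable for every service time distribution with finite variance, with no condition on the hazard rate (Theorem~\ref{thm:indexable}). The variance condition only excludes distributions for which a single job has infinite expected cost. We also find the index (Theorem~\ref{thm:index}). It is (\ref{eq:BU}) evaluated at an effective age, which involves the mean residual service time, plus an explicit correction. Our proof covers every nondecreasing unbounded age penalty that satisfies a moment condition. It also covers jobs that reveal information while they run, such as multi-stage jobs or jobs with updated size estimates, although some states may then have infinite index. The main step is to assign a stopping time to each idle slot of a job, and to show that these stopping times can be optimized separately.

We then turn to the full system under the weighted age. The single-user solution yields a lower bound and suggests a wait-and-share (WS) policy. We bound the optimality gap of this policy uniformly over all finite-variance distributions and all numbers of users and networks (Theorem~\ref{thm:WS}). The bound has an additive term that depends on the weights and the arrival probabilities. It becomes purely multiplicative when each user's mean service time exceeds its mean interarrival time by at least one slot. Finally, we show that serving jobs in the order of their Whittle indices can lose an unbounded factor when service times are highly variable (Theorem~\ref{thm:WI}).

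\section{Related Works}
Whittle indices for the age of information have been derived in many models; see, for example,~\cite{Kadota,Hsu,TM,NM}. The works~\cite{TM,NM} allowed nondecreasing penalties. In these four works, a transmission attempt takes one slot, so there is no partial progress to store.

Apart from~\cite{BU}, the closest work is that of Ornee and Sun~\cite{OS}, who proved indexability for the age of information with general i.i.d.\ transmission times, building on the threshold rule of~\cite{SC}. We use their description of the optimal average cost as the root of a renewal equation, and our threshold for a job that has not yet been served has the same form as theirs. Their service is non-preemptive, so no decision is made during a transmission. In contrast, we have to solve the problem with a decision at every level of attained service.

In queueing theory, Whittle indices for age-dependent holding costs were studied in~\cite{AdV,Aalto24,Aalto26,Li}. In~\cite{AdV,Aalto24}, the index was derived from a system without arrivals, and~\cite{Aalto24} treated service times with increasing hazard rate. In~\cite{Li}, arrivals were included and service times were exponential. The indices in~\cite{Aalto24,Li} also evaluate the holding cost at a random future age. Our system has unit buffers, so delaying a job also delays the next job of the same user.

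Several of our tools have classical origins. The reduction of a monotone control problem to optimal stopping is known from the monotone follower problem~\cite{KS}, and our exchange inequality is a lattice argument in the style of~\cite{Topkis}. Our stopping formula resembles the Gittins index~\cite{Gittins}, and Markov models of job progress are used in~\cite{SH}.

The WI policy need not be asymptotically optimal for general restless bandits~\cite{WW}. Policies with vanishing optimality gaps appear in~\cite{FTVA,ZHW,Hong26}, and we borrow from~\cite{FTVA} the idea of following independent single-arm processes. The guarantees in~\cite{FTVA,ZHW} have no logarithmic factor, but they are for finite state spaces, and their constants depend on the dynamics of the arms. Our guarantee is specific to the age of job and has an absolute constant.

\section{System Model and Problem Formulation}\label{sec:model}
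We use the time-slotted model of~\cite{BU}. There are $N$ networks, and network $i$ serves the user group $\mathcal M_i$. A user belonging to several groups has a separate buffer for each. We count these as distinct users, so that the groups are disjoint.

At the start of every slot, user $j$ generates a job with probability $p_j\in(0,1]$. The job enters the user's unit buffer if the buffer is empty, and is lost otherwise. It needs $Y_j\geq1$ slots of service, not necessarily consecutive, and it leaves at the end of the last one. Arrivals and service times are mutually independent, and the service times of user $j$ are i.i.d.\ with mean $m_j$ and variance $\sigma_j^2<\infty$. The server knows their distribution, but not their realizations. Users of the same group may have different distributions. All buffers are empty before slot $1$. Before each admitted job, the buffer stays empty for a geometric number $I\in\{0,1,\dots\}$ of slots, with mean $\iota_j=1/p_j-1$.

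The age $\Delta_j(t)$ is $0$ in the arrival slot of a job, grows by one in each further slot that the job stays, and is $0$ when the buffer is empty. Let $c_j(t)\in\{0,1\}$ indicate that user $j$ is served in slot $t$, which requires a job to be present. For weights $w_j>0$, the problem is
\begin{align}
\Delta^*=\inf_\pi\ &\Delta^{\mathrm{avg},\pi},\qquad
\Delta^{\mathrm{avg},\pi}=\limsup_{t\to\infty}\frac1t\sum_{u=1}^t\sum_j\E_\pi[w_j\Delta_j(u)],\label{eq:problem}\\
\text{s.t. }&\sum_{j\in\mathcal M_i}c_j(t)\leq\bar M_i,\qquad \sum_jc_j(t)\leq\bar M,\qquad\forall i,t,\label{eq:cap}
\end{align}
where $\pi$ ranges over causal, possibly randomized, policies. The capacities are positive integers, and without loss of generality $\bar M_i\leq\bar M$. We write $z^+=\max\{z,0\}$ and $\langle z\rangle=z-\lfloor z\rfloor$.

\section{Single-User Problem}

\subsection{Lagrangian Relaxation and a More General Job Model}
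Relaxing (\ref{eq:cap}) to time averages and dualizing gives one problem per user, in which each slot of service has a price $\lambda$~\cite{BU}. We drop the user index, allow any $\lambda\in\mathbb R$, and generalize this problem in two ways.

First, a job of age $a$ costs $h(a)$ per slot, while an empty buffer costs nothing. We let $H(a)=\sum_{t=0}^{a-1}h(t)$. The weighted age is the case $h(a)=wa$.

Second, each job carries an independent copy of a Markov chain $(X_k)_{k\geq0}$ on a countable set $\mathcal X\cup\{\dagger\}$, where $\dagger$ is absorbing and $X_0\in\mathcal X$ has a given distribution. After $k$ slots of service, the server observes $X_k$. The service time is $Y=\min\{k:X_k=\dagger\}$. We write $\E$ for a new job, and $\E_x$ for the chain started at $x$. Thus, under $\E_x$, the variable $Y$ is the remaining service time. We let $m=\E[Y]$, $m(x)=\E_x[Y]$, and $m(\dagger)=0$. The state of the user is $\varnothing$ if the buffer is empty, and otherwise it is the pair $(a,x)$ of age and progress.

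The model of Section~\ref{sec:model} is the case $X_k=k$ for $k<Y$, so that $x$ is the attained service. We call it the \emph{basic model}. We make the following assumption in this section and the next.

\begin{assumption}\label{as:1}
The penalty $h$ is nonnegative, nondecreasing and unbounded. For all $a\geq0$ and $x\in\mathcal X$, both $\E[H(a+Y)]$ and $\E_x[H(a+Y)]$ are finite.
\end{assumption}

In the basic model with $h(a)=wa$, Assumption~\ref{as:1} says exactly that $Y$ has finite variance.

\subsection{Optimal Average Cost and Relative Value Function}
Fix $g\in\mathbb R$, and consider one job in state $(a,x)$. Let $T-1$ be its age in the slot in which it completes, with $T=\infty$ if it never completes. We define
\begin{align}\label{eq:U}
U_g(a,x)=\inf_\pi\E_x^\pi\Big[\sum_{t=a}^{T-1}\big(h(t)-g\big)\Big],\qquad U_g(a,\dagger)=0.
\end{align}
This value is finite, because $h(t)-g<0$ for only finitely many $t$, and uninterrupted service has finite cost.

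We use three standard facts on total-cost problems with countable state space, finite action sets and nonnegative costs~\cite{Strauch},~\cite[Sec.~7.3]{Puterman}:
\begin{enumerate}
\item[(D1)] The optimal value satisfies the Bellman equation.
\item[(D2)] A stationary policy that attains the minimum in this equation is optimal.
\item[(D3)] The finite-horizon optimal values converge to the optimal value.
\end{enumerate}
They apply to (\ref{eq:U}), with or without a service price. Indeed, adding a constant to the cost at finitely many ages, whether or not the job has completed, makes all costs nonnegative. In particular,
\begin{align}\label{eq:bellman}
U_g(a,x)=h(a)-g+\min\big\{U_g(a+1,x),\ \E_x[U_g(a+1,X_1)]\big\}.
\end{align}
Next, we define
\begin{align}\label{eq:Lambda}
\Lambda(g)=\frac{g\iota-\E[U_g(0,X_0)]}{m}
=\frac1m\sup_\pi\Big\{g\big(\iota+\E^\pi[T]\big)-\E^\pi[H(T)]\Big\},
\end{align}
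where the supremum is over policies for a new job with $\E^\pi[H(T)]<\infty$. The function $\Lambda$ is finite, and it is a supremum of affine functions with slopes at least $1$. Hence, it is a continuous, strictly increasing bijection of $\mathbb R$. Lemma~\ref{lem:avg} identifies its inverse.

\begin{lemma}\label{lem:avg}
Let $\lambda\in\mathbb R$ and $g=\Lambda^{-1}(\lambda)$. Under every causal policy, the limit inferior of the expected average cost is at least $g$. The function
\begin{align}
V(\varnothing)=-g,\qquad V(a,x)=U_g(a,x)+\lambda m(x)
\end{align}
solves the average-cost optimality equation with gain $g$. The minimizing actions are those of (\ref{eq:bellman}), and a stationary policy that uses them has average cost $g$.
\end{lemma}

\begin{proof}
By (\ref{eq:Lambda}), $\E[V(0,X_0)]=g\iota$. Thus, after a completion or an empty slot, the expected value of $V$ at the next state is $pg\iota-(1-p)g=0$. This gives the optimality equation at $\varnothing$. At $(a,x)$, with $V(\cdot,\dagger)=0$, the passive and active actions have the values
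\begin{align}
Q_0(a,x)=h(a)+V(a+1,x),\qquad Q_1(a,x)=h(a)+\lambda+\E_x[V(a+1,X_1)].
\end{align}
Since $m(x)=1+\E_x[m(X_1)]$, the equation $g+V=\min\{Q_0,Q_1\}$ is (\ref{eq:bellman}) with $g+\lambda m(x)$ added to both sides.

Call the cost of a slot minus $g$ its \emph{excess}. A \emph{cycle} consists of an empty period and the stay of the next job. Every completed job pays $\lambda Y$ for service, so the least expected excess of a cycle is $-g\iota+\E[U_g(0,X_0)]+\lambda m=0$. By (D2), a minimizing stationary policy attains this value. Its cycles have finite mean length, and its average cost is $g$ by the renewal reward theorem.

For the lower bound, take an integer $B$ with $h(B)\geq g+|\lambda|$, so that slots with age at least $B$ have nonnegative excess. Remove those slots from the excess of each cycle. Given the past, the expected truncated excess of a cycle is at least $-\epsilon_B$ under any policy, where $\epsilon_B\downarrow0$ as $B\to\infty$, by (D3) and monotone convergence. At most $t$ cycles begin in the first $t$ slots. The part of the last truncated cycle that lies after slot $t$ has at most $\iota$ empty slots in expectation, and at most $B$ other slots, each of bounded excess. Hence, for fixed $B$, the expected excess of the first $t$ slots is at least $-\epsilon_Bt-O(1)$. We divide by $t$, let $t\to\infty$, and then let $B\to\infty$.
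\end{proof}

The function $V$ is the usual relative value function, namely, the least expected excess until the next regeneration. We do not truncate the state space.

\subsection{Decomposition into Stopping Problems}
For a stopping time $\tau\in\{0,1,\dots,\infty\}$ of the chain $(X_k)$ started at $x$, we define
\begin{align}
F_a(\tau)=\E_x\big[(h(a+Y)-g)\ind\{\tau<Y\}\big],\qquad \psi_g(a,x)=\inf_\tau F_a(\tau).
\end{align}
Note that $\psi_g(a,x)=0$ when $h(a)\geq g$. Lemma~\ref{lem:dec} solves (\ref{eq:U}) in terms of $\psi_g$.

\begin{lemma}\label{lem:dec}
For all $g$, $a$ and $x\in\mathcal X$,
\begin{align}\label{eq:dec}
U_g(a,x)=\E_x\big[H(a+Y)-H(a)-gY\big]+\sum_{d\geq0}\psi_g(a+d,x).
\end{align}
\end{lemma}

\begin{proof}
By (D2), it suffices to consider deterministic policies. For such a policy, let $\tau_d$ be the number of service slots given before the $(d+1)$th idle slot, with $\tau_d=\infty$ if the job completes first. The event $\{\tau_d\leq k\}$ depends only on $X_0,\dots,X_k$, so $\tau_0\leq\tau_1\leq\cdots$ are stopping times. Conversely, any nondecreasing sequence of stopping times defines a policy: after $k<Y$ slots of service, idle once for each $d$ with $\tau_d=k$, and then serve.

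The set $\{d:\tau_d<Y\}$ is an initial segment of $\{0,1,\dots\}$, and its size is $T-a-Y$. Therefore, on every sample path,
\begin{align}\label{eq:path}
\sum_{t=a}^{T-1}(h(t)-g)=H(a+Y)-H(a)-gY+\sum_{d\geq0}\big(h(a+d+Y)-g\big)\ind\{\tau_d<Y\}.
\end{align}
Choose $\bar d$ with $h(a+\bar d)\geq g$. The terms with $d\geq\bar d$ are nonnegative, and taking expectations proves ``$\geq$'' in (\ref{eq:dec}).

For the converse, we show that the ordering of the $\tau_d$ costs nothing. Any two stopping times satisfy
\begin{align}\label{eq:lattice}
F_b(\tau\wedge\tau')+F_{b+1}(\tau\vee\tau')\leq F_b(\tau)+F_{b+1}(\tau').
\end{align}
Indeed, the integrands of the two sides agree outside the event $\{\tau'<Y\leq\tau\}$. On this event, they are $h(b+Y)-g$ and $h(b+1+Y)-g$, respectively.

Fix $\epsilon>0$. For $d<\bar d$, choose $\tau'_d$ with $F_{a+d}(\tau_d')\leq\psi_g(a+d,x)+\epsilon$, and set $\tau_d=\max\{\tau'_0,\dots,\tau'_d\}$. For $d\geq\bar d$, set $\tau_d=\infty$. Let $e_d=F_{a+d}(\tau_d)-\psi_g(a+d,x)$, so that $e_0\leq\epsilon$, and $e_d=0$ for $d\geq\bar d$. For $1\leq d<\bar d$, we apply (\ref{eq:lattice}) with $b=a+d-1$, $\tau=\tau_{d-1}$ and $\tau'=\tau'_d$. Since $F_b(\tau\wedge\tau')\geq\psi_g(b,x)$, we get $e_d\leq e_{d-1}+\epsilon$. By (\ref{eq:path}), the cost of the resulting policy exceeds the right side of (\ref{eq:dec}) by at most $\bar d^{\,2}\epsilon$. Letting $\epsilon\to0$ completes the proof.
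\end{proof}

\section{Whittle Index for General Job Completion}
As in~\cite{BU}, ties count as passive, and the passive set is
\begin{align}
\mathcal P(\lambda)=\{\varnothing\}\cup\{(a,x):Q_0(a,x)\leq Q_1(a,x)\}.
\end{align}
The user is \emph{indexable} if these sets are nondecreasing in $\lambda$ and their union is the whole state space. Problem (\ref{eq:problem}) is indexable if every user is. Theorem~\ref{thm:indexable} describes the passive sets through the quantity
\begin{align}\label{eq:gamma}
\gamma(a,x)=\sup_{\tau:\ \Pp_x(Y\leq\tau)>0}\E_x\big[h(a+Y)\,\big|\,Y\leq\tau\big],
\end{align}
where $\tau$ ranges over stopping times. This quantity does not depend on $\lambda$.

\begin{theorem}\label{thm:indexable}
Under Assumption~\ref{as:1},
\begin{align}\label{eq:P}
\mathcal P(\lambda)=\{\varnothing\}\cup\{(a,x):\gamma(a,x)\leq\Lambda^{-1}(\lambda)\}.
\end{align}
Thus, the passive sets are nondecreasing in $\lambda$, and the user is indexable if and only if $\gamma$ is finite. In the basic model,
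\begin{align}\label{eq:gammabasic}
\gamma(a,x)=\E[h(a+Y-x)\mid Y>x]<\infty.
\end{align}
In particular, problem (\ref{eq:problem}) is indexable for all service time distributions with finite variance.
\end{theorem}

\begin{proof}
Let $g=\Lambda^{-1}(\lambda)$. By Lemma~\ref{lem:avg} and (\ref{eq:bellman}), the quantity $h(a)-g+U_g(a+1,x)-U_g(a,x)$ is nonnegative, and it is zero exactly when $(a,x)\in\mathcal P(\lambda)$. When we substitute (\ref{eq:dec}), the two sums cancel except for one term, and the quantity becomes
\begin{align}
\E_x[h(a+Y)-g]-\psi_g(a,x)=\sup_\tau\E_x\big[(h(a+Y)-g)\ind\{Y\leq\tau\}\big].
\end{align}
The choice $\tau=0$ gives zero. Hence, the supremum is zero exactly when $\gamma(a,x)\leq g$, which proves (\ref{eq:P}). The next two claims follow because $\Lambda^{-1}$ is an increasing bijection of $\mathbb R$.

In the basic model, the path of the chain before completion is deterministic. Let $k\in\{0,1,\dots,\infty\}$ be the step at which $\tau$ stops along this path. Then $\{Y\leq\tau\}=\{Y\leq k\}$. Since $h$ is nondecreasing, $\E_x[h(a+Y)\mid Y\leq k]$ is largest at $k=\infty$. This gives (\ref{eq:gammabasic}), which is finite by Assumption~\ref{as:1}.
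\end{proof}

For a general progress chain, $\gamma(a,x)$ is finite if $Y$ is bounded under $\Pp_x$. It is also finite if $\Pp_x(Y=1)>0$, because every $\tau$ in (\ref{eq:gamma}) is at least $1$. It can be infinite otherwise, for example, if $Y\geq2$ is unbounded and the first slot of service reveals $Y$.

We now turn to the index itself.

\begin{definition}
The Whittle index of the state $(a,x)$ is $W(a,x)=\inf\{\lambda\in\mathbb R:(a,x)\in\mathcal P(\lambda)\}$.
\end{definition}

\begin{theorem}\label{thm:index}
Under Assumption~\ref{as:1}, $W(a,x)=\Lambda(\gamma(a,x))$, where $\Lambda(\infty)=\infty$. In the basic model, with $\gamma=\gamma(a,x)$ given by (\ref{eq:gammabasic}),
\begin{align}\label{eq:Wh}
W(a,x)=\frac1m\Big((m+\iota)\gamma-\E[H(Y)]+\sum_{d\geq0}\big(\gamma-\E[h(d+Y)]\big)^+\Big),
\end{align}
where only finitely many terms are nonzero. If, in addition, $h(a)=wa$, then for all $a\geq x$, which includes all reachable states,
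\begin{align}\label{eq:Wlin}
W(a,x)=w\left(\frac{y^2}{2m}+\Big(1-\frac1{2m}+\frac1{pm}\Big)y+\frac1p
+\frac{m(m-1)-\sigma^2+\langle y\rangle(1-\langle y\rangle)}{2m}\right),
\end{align}
where $y=a+\E[Y-x\mid Y>x]-m$ is the effective age.
\end{theorem}

\begin{proof}
The first claim is immediate from (\ref{eq:P}). For a new job in the basic model, $\{\tau<Y\}=\{Y>k\}$ for some constant $k$. Since $h$ is nondecreasing,
\begin{align}
F_d(\tau)\geq\Pp(Y>k)\big(\E[h(d+Y)]-g\big)\geq-\big(g-\E[h(d+Y)]\big)^+.
\end{align}
Equality holds at $\tau=0$ or at $\tau=\infty$. Lemma~\ref{lem:dec} therefore gives
\begin{align}\label{eq:U00}
U_g(0,0)=\E[H(Y)]-gm-\sum_{d\geq0}\big(g-\E[h(d+Y)]\big)^+,
\end{align}
and (\ref{eq:Wh}) follows from (\ref{eq:Lambda}).

For $h(a)=wa$, we have $\gamma=w(y+m)$ and $\E[H(Y)]=w(\sigma^2+m^2-m)/2$. If $a\geq x$, then $y\geq\E[Y\mid Y>x]-m\geq0$, and so
\begin{align}
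\sum_{d\geq0}(y-d)^+=\frac{y(y+1)+\langle y\rangle(1-\langle y\rangle)}2.
\end{align}
Substituting these expressions and $\iota=1/p-1$ into (\ref{eq:Wh}) gives (\ref{eq:Wlin}).
\end{proof}

For geometric service times, $m=1/q$, $\sigma^2=m(m-1)$ and $y=a$, so (\ref{eq:Wlin}) reduces to (\ref{eq:BU}). For other distributions, the index can be negative. If prices are restricted to $\lambda\geq0$, as in~\cite{BU}, the index is $W^+$. Moreover, $Q_0-Q_1>0$ exactly when $\lambda<W$. Hence, on the untruncated state space, the bisection search of the WIMWF policy always finds a bracket and converges to $W^+$, and no fallback is needed.

The proof also identifies an optimal single-user policy, which we use in the next section.

\begin{corollary}\label{cor:wait}
Consider the basic model under Assumption~\ref{as:1}, and set $W(-1,0)=-\infty$. If $d\geq0$ is an integer and $W(d-1,0)\leq\lambda\leq W(d,0)$, then it is optimal to let each job wait for $d$ slots and then serve it without interruption.
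\end{corollary}

\begin{proof}
Let $g=\Lambda^{-1}(\lambda)$. By (\ref{eq:path}), the cost of this policy in (\ref{eq:U}) is $\E[H(Y)]-gm-\sum_{k<d}(g-\gamma(k,0))$. By the condition on $\lambda$, we have $\gamma(k,0)\leq g$ for $k<d$, and $\gamma(k,0)\geq g$ for $k\geq d$. Thus, the cost equals (\ref{eq:U00}), and each cycle has zero expected excess.
\end{proof}

\section{WS Policy}
In the rest of the paper, we consider problem (\ref{eq:problem}), that is, the basic model with the weighted age.

\subsection{Lower Bound}
For a real $d\geq0$, a \emph{wait of mean $d$} is a random variable $D\in\{\lfloor d\rfloor,\lfloor d\rfloor+1\}$ with $\E[D]=d$. Suppose that user $j$, in isolation, gives each job an independent such wait and then serves it without interruption. Its mean cycle length is $\ell_j(d)=\iota_j+d+m_j$. Its fraction of service slots and its average weighted age are
\begin{align}
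\rho_j(d)=\frac{m_j}{\ell_j(d)},\qquad
J_j(d)=\frac{w_j\E[(D+Y_j)(D+Y_j-1)]}{2\ell_j(d)}.
\end{align}
We define
\begin{align}\label{eq:LB}
\Delta^{\mathrm{LB}}=\min_{d_j\geq0}\Big\{\sum_jJ_j(d_j)\ :\ \sum_{j\in\mathcal M_i}\rho_j(d_j)\leq\bar M_i\ \ \forall i,\quad\sum_j\rho_j(d_j)\leq\bar M\Big\}.
\end{align}
The minimum exists, because the feasible set is closed and nonempty, and each $J_j$ is continuous and tends to infinity. It depends on the service times only through their means and variances.

\begin{lemma}\label{lem:LB}
We have $\Delta^{\mathrm{LB}}\leq\Delta^*$.
\end{lemma}

\begin{proof}
Take a feasible policy $\pi$ with finite cost. Along some sequence of horizons, the expected average weighted age and the expected fraction of service slots of each user $j$ converge, say to $\hat J_j$ and $\hat\rho_j$. The $\hat\rho_j$ satisfy the capacity constraints, and $\sum_j\hat J_j\leq\Delta^{\mathrm{avg},\pi}$. Seen from user $j$, the policy is a randomized causal policy. Thus, Lemma~\ref{lem:avg} gives
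\begin{align}\label{eq:dual}
\hat J_j+\lambda\hat\rho_j\geq\Lambda_j^{-1}(\lambda),\qquad\forall\lambda\in\mathbb R.
\end{align}
Letting $\lambda\to\infty$ shows that $\hat\rho_j>0$. For $\lambda\leq W_j(0,0)$, the right side is $J_j(0)+\lambda\rho_j(0)$ by Corollary~\ref{cor:wait}, so letting $\lambda\to-\infty$ shows that $\hat\rho_j\leq\rho_j(0)$. Hence, $\hat\rho_j=\rho_j(d_j)$ for some $d_j\geq0$.

At $\lambda=W_j(\lfloor d_j\rfloor,0)$, the waits $\lfloor d_j\rfloor$ and $\lfloor d_j\rfloor+1$ both give zero expected excess per cycle, and so does their mixture. Therefore, $\Lambda_j^{-1}(\lambda)=J_j(d_j)+\lambda\rho_j(d_j)$, and (\ref{eq:dual}) gives $\hat J_j\geq J_j(d_j)$. Summing over $j$ proves the lemma.
\end{proof}

\subsection{Wait-and-Share Preemptive Scheduling Policy}
Let $(d_j)$ attain (\ref{eq:LB}), write $\ell_j$, $\rho_j$ and $J_j$ for the corresponding values, and set
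\begin{align}
K=\min_i\bar M_i,\qquad\delta=4\sqrt{\ln(2K)/K}\leq4.
\end{align}
The WS policy runs the single-user policies on clocks that slow down whenever a capacity would be exceeded. It has three layers.
\begin{enumerate}
\item \emph{Rounds.} Each network proceeds in rounds. For its $k$th admitted job, user $j$ stays silent for $I_k+D_k+G_k$ rounds, counted from the round after its previous completion, or from round $1$ if $k=1$. It then requests one slot of service in every round until the job completes. Here, $I_k$ is the number of \emph{slots} for which the buffer is empty before this job, $D_k$ is a wait of mean $d_j$, and $G_k$ is geometric on $\{0,1,\dots\}$ with mean $\delta\ell_j$. The server draws $D_k$ and $G_k$ independently.
\item \emph{Batches.} If a round of network $i$ has $n$ requests, the network splits them, in the order of the user labels, into $\max\{1,\lceil n/\bar M_i\rceil\}$ batches of size at most $\bar M_i$. A round without requests gives one empty batch.
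\item \emph{Phases.} In phase $b=1,2,\dots$, the server takes the $b$th batch of every network. If these batches contain $u$ requests in total, it serves them in $\max\{1,\lceil u/\bar M\rceil\}$ slots, at most $\bar M$ per slot.
\end{enumerate}

The policy satisfies (\ref{eq:cap}) by construction. To see that it is causal, suppose that the previous job of a user completed in slot $t$, with $t=0$ for $k=1$. The next job arrives in slot $t+1+I_k$, and the $r$th subsequent round begins in slot $t+r$ or later. At that time, the server knows whether $I_k<r$, and if so, it knows $I_k$. Thus, it can decide whether $r>I_k+D_k+G_k$, and the job is present whenever it is requested.

\subsection{Performance Guarantee}
Theorem~\ref{thm:WS} bounds the optimality gap of the WS policy.

\begin{theorem}\label{thm:WS}
There is an absolute constant $c$ such that, for every instance of (\ref{eq:problem}) with finite-variance service times,
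\begin{align}\label{eq:WS}
\Delta^{\mathrm{LB}}\leq\Delta^*\leq\Delta^{\mathrm{avg},\mathrm{WS}}\leq\Delta^{\mathrm{LB}}+c\sqrt{\frac{\ln(2K)}K}\Big(\Delta^{\mathrm{LB}}+\sum_j\frac{w_j}{p_j}\Big).
\end{align}
If $m_j\geq1+1/p_j$ for all $j$, then $\Delta^{\mathrm{avg},\mathrm{WS}}\leq\big(1+5c\sqrt{\ln(2K)/K}\big)\Delta^*$.
\end{theorem}

Since arrivals are memoryless, we may generate the system from mutually independent variables $I_k,D_k,G_k,Y_k$, one quadruple for each job of each user. Let $\mathcal G_j$ be the $\sigma$-field generated by the variables of user $j$. The rounds in which user $j$ makes requests are determined by $\mathcal G_j$. Thus, the users are independent when time is counted in rounds, and the networks are independent when time is counted in batches. Lemma~\ref{lem:round} bounds the number of extra slots that a round takes.

\begin{lemma}\label{lem:round}
Let $j\in\mathcal M_i$, and let $R(s)$ be the total number of slots in the phases that contain the batches of round $s$ of network $i$. There are an absolute constant $c_1$ and a deterministic $s^*$, which may depend on the instance, such that
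\begin{align}
\E\big[(R(s)-1)^2\mid\mathcal G_j\big]\leq(c_1\delta)^2,\qquad\forall s\geq s^*.
\end{align}
\end{lemma}

\begin{proof}
For a network $k$, let $n_k(s)$ be the number of requests in round $s$, let $u_k(b)$ be the size of batch $b$, and let $A_k=\sum_{j'\in\mathcal M_k}\rho_{j'}/(1+\delta)$. Counted in rounds, the cycles of user $j'$ have mean length $(1+\delta)\ell_{j'}$, and every sufficiently large length has positive probability. By the renewal theorem, the probability that this user makes a request in round $s$ tends to $\rho_{j'}/(1+\delta)$. Independence then gives, for $\theta\geq0$,
\begin{align}\label{eq:mgf}
\lim_{s\to\infty}\E[e^{\theta n_k(s)}]\leq\exp\big((e^\theta-1)A_k\big).
\end{align}

We claim that the same bound holds for $u_k(b)$ as $b\to\infty$. The probability that all users of network $k$ begin a cycle in round $s$ has a positive limit. Hence, such rounds divide the process into i.i.d.\ blocks of finite mean length. The number of batches in a block also has finite mean. Its distribution is aperiodic: with positive probability, the first cycles of all users have the same length, and increasing every $G_1$ by one then adds exactly one empty batch to the block. The function $\varphi(u)=e^{\theta u}-1$ is nonnegative and superadditive, and every round has at least one batch. Therefore, by the renewal theorem, with sums and counts taken over one block,
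\begin{align}
\lim_{b\to\infty}\E[\varphi(u_k(b))]
=\frac{\E[\sum_b\varphi(u_k(b))]}{\E[\#\text{batches}]}
\leq\frac{\E[\sum_s\varphi(n_k(s))]}{\E[\#\text{rounds}]}
=\lim_{s\to\infty}\E[\varphi(n_k(s))].
\end{align}
This proves the claim.

Let $n'(s)$ count the requests of the users in $\mathcal M_i\setminus\{j\}$. Let $v(b)=\sum_{k\neq i}u_k(b)$ and $A'=\sum_{k\neq i}A_k$. We choose $s^*$ such that, for all $s,b\geq s^*$ and $\theta\in\{\ln(1+\delta),1/\bar M_i,1/\bar M\}$,
\begin{align}\label{eq:mgf2}
\E[e^{\theta n'(s)}]\leq2e^{(e^\theta-1)A_i},\qquad\E[e^{\theta v(b)}]\leq2e^{(e^\theta-1)A'}.
\end{align}
By (\ref{eq:LB}), $A_i\leq\bar M_i/(1+\delta)$ and $A_i+A'\leq\bar M/(1+\delta)$.

Fix $s\geq s^*$, and let $\mathcal H$ be the $\sigma$-field generated by the variables of all users in $\mathcal M_i$. Round $s$ has $L\leq1+n'(s)/\bar M_i$ batches, with numbers $s\leq b_1<\dots<b_L$. These numbers are $\mathcal H$-measurable. The process $v$ is independent of $\mathcal H$, and $n'(s)$ is independent of $\mathcal G_j$.

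If $R(s)>1$, then $n'(s)\geq\bar M_i$ or $n'(s)+v(b_1)\geq\bar M$. We apply the Chernoff bound with $\theta=\ln(1+\delta)$, conditioning first on $\mathcal H$ and using (\ref{eq:mgf2}). This gives
\begin{align}\label{eq:tail}
\Pp(R(s)>1\mid\mathcal G_j)\leq2e^{-\alpha\bar M_i}+4e^{-\alpha\bar M}\leq6e^{-\alpha K},\qquad
\alpha=\ln(1+\delta)-\frac\delta{1+\delta}\geq\frac{\delta^2}{2(1+\delta)^2}.
\end{align}

Next, $R(s)\leq\sum_{l=1}^L(2+v(b_l)/\bar M)$. Since $M(e^{1/M}-1)\leq e-1$ for $M\geq1$, (\ref{eq:mgf2}) shows that $\E[e^{n'(s)/\bar M_i}]$ and $\E[e^{v(b_l)/\bar M}\mid\mathcal H]$ are at most $2e^{e-1}$. Thus, $\E[L^4\mid\mathcal G_j]$ and $\E[(2+v(b_l)/\bar M)^4\mid\mathcal H]$ are at most an absolute constant $c_0$. Minkowski's inequality gives $\E[R(s)^4\mid\mathcal H]\leq c_0L^4$, and so $\E[R(s)^4\mid\mathcal G_j]\leq c_0^2$. By the Cauchy--Schwarz inequality and (\ref{eq:tail}),
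\begin{align}
\E[(R(s)-1)^2\mid\mathcal G_j]\leq\E[R(s)^2\ind\{R(s)>1\}\mid\mathcal G_j]\leq\sqrt6\,c_0e^{-\alpha K/2}.
\end{align}
If $\delta\leq1$, then $\alpha K/2\geq\delta^2K/16=\ln(2K)$, so $e^{-\alpha K/2}\leq1/(2K)\leq\delta^2$. If $\delta>1$, then $e^{-\alpha K/2}\leq1\leq\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:WS}]
By Lemma~\ref{lem:LB}, only the last inequality in (\ref{eq:WS}) needs proof. We fix a user $j$ and its $k$th job, with $k>s^*$, and drop both indices. Let $T=D+Y$, $C=I+G+T$ and $\eta=c_1\delta$. The previous job completes in some round $s_0\geq k-1\geq s^*$, and this job completes in round $s_0+C$. Both rounds are $\mathcal G$-measurable.

Let $T'$ be the number of slots that the job spends at the server. The two completions are $I+T'$ slots apart. This distance is at least $C$ and at most $R(s_0)-1+\sum_{s=s_0+1}^{s_0+C}R(s)$. Hence,
\begin{align}
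T\leq T'\leq T+G+Z,\qquad Z=\sum_{s=s_0}^{s_0+C}(R(s)-1).
\end{align}
By Lemma~\ref{lem:round} and Minkowski's inequality, $\E[Z^2\mid\mathcal G]\leq(C+1)^2\eta^2\leq(2C\eta)^2$. The job costs $wT'(T'-1)/2\leq w(T'^2-T)/2$. Since $T+G\leq C$, its conditional expected cost given $\mathcal G$ is at most
\begin{align}
\Xi=\frac w2\Big(T(T-1)+2TG+G^2+4\eta(1+\eta)C^2\Big).
\end{align}

Let $\beta=\E[(I+T)^2]$, so that $\beta\geq\ell^2\geq\ell$. From $\E[G]=\delta\ell$ and $\E[G^2]=\delta\ell+2\delta^2\ell^2$, we obtain
\begin{align}
\E[2TG+G^2]\leq(3\delta+2\delta^2)\beta,\qquad\E[C^2]\leq(1+3\delta+2\delta^2)\beta.
\end{align}
As $\delta\leq4$, it follows that $\E[\Xi]\leq\ell J+c_2\delta w\beta/2$ for an absolute constant $c_2$. Moreover, $\E[I^2]=\iota+2\iota^2$ gives $\beta=\E[T(T-1)]+\ell(1+2\iota)$, and so $w\beta/2\leq\ell(J+w/p)$. Thus,
\begin{align}\label{eq:Xi}
\E[\Xi]/\ell\leq J+c_2\delta(J+w/p).
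\end{align}

The job can be present during the first $t$ slots only if $s_0<t$. This event is $\mathcal G$-measurable and is determined by the earlier cycles, so it is independent of $\Xi$. By the elementary renewal theorem, the expected number of jobs for which it occurs is $t/((1+\delta)\ell)+o(t)$. The first $s^*$ jobs have finite expected cost, because $R(s)$ is bounded for a fixed instance. Therefore, the average weighted age of the user is at most $\E[\Xi]/\ell$. Summing (\ref{eq:Xi}) over the users proves (\ref{eq:WS}) with $c=4c_2$.

Finally, if $m\geq1+1/p$, then $\ell\leq2(d+m-1)$. By Jensen's inequality,
\begin{align}
J\geq\frac{w(d+m)(d+m-1)}{2\ell}\geq\frac{w}{4p}.
\end{align}
Thus, $\sum_jw_j/p_j\leq4\Delta^{\mathrm{LB}}$, which gives the last claim.
\end{proof}

The factor $\sqrt{\ln(2K)/K}$ is at most $1$, and it vanishes when all capacities grow. In the scaling used for the simulations in~\cite{BU}, networks are replicated with their capacities fixed. There, (\ref{eq:WS}) holds uniformly in the number of replicas, but it does not imply asymptotic optimality.

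\section{WI Policy with Highly Variable Job Completion}
In each slot, the WI policy maximizes $\sum_jc_j(t)W_j$ subject to (\ref{eq:cap}), where $W_j$ is the current index of user $j$~\cite{BU}. By (\ref{eq:Wlin}), the index of a user increases with the mean residual service time of its job. Hence, a job that turns out to be long gains priority. Theorem~\ref{thm:WI} shows that this can be very costly.

\begin{theorem}\label{thm:WI}
Fix $K\geq1$. Consider one network with $\bar M_1=\bar M=K$, and $n$ identical users with $p=w=1$ and
\begin{align}
\Pp(Y=1)=1-n^{-2},\qquad\Pp(Y=n^2+1)=n^{-2}.
\end{align}
Then $\Delta^*\leq\Delta^{\mathrm{avg},\mathrm{WS}}=O(n^2)$. On the other hand, there is $\kappa_K>0$ such that $\Delta^{\mathrm{avg},\mathrm{WI}}\geq\kappa_Kn^3$ for all sufficiently large $n$, under any causal tie-breaking rule. The same holds if $W^+$ is used in place of $W$.
\end{theorem}

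\begin{proof}
Here, $m=2$ and $\sigma^2=n^2-1$. The choice $d_j=2n-2$ has $\rho_j(d_j)=1/n$ and $J_j(d_j)\leq5n/4$. Thus, $\Delta^{\mathrm{LB}}\leq5n^2/4$, and Theorem~\ref{thm:WS} gives the first claim.

Since $p=1$, every user always has a job. Call a job \emph{fresh} if it has not been served, and \emph{long} if it has been served and is still present. Call the first service slot of a job its \emph{start}. The index is a strictly increasing function of $\gamma$. A long job has $\gamma\geq n^2+1$. A fresh job of age $a$ has $\gamma=a+2$ and, by (\ref{eq:Wlin}), index $(a^2+5a+7-n^2)/4$. In particular, for $n\geq2$, long jobs and fresh jobs of age at least $n$ have positive indices. Call a slot \emph{blocked} if it begins with at least $K$ long jobs. We use two observations.
\begin{enumerate}
\item[(i)] In a blocked slot, no fresh job of age less than $n^2-1$ is served, because $K$ other jobs have strictly larger indices.
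\item[(ii)] Any $2n$ consecutive unblocked slots contain at least $n-K$ starts. Indeed, more than $n-K$ jobs are fresh in the first of these slots. If one of them does not start, then it has a positive index and is not served in each of the last $n$ slots. Each of those slots then serves $K$ jobs, at least one of which is fresh.
\end{enumerate}

Let $L=\lfloor n^2/2\rfloor$, and fix a window of $2L$ slots. Nothing is known about the service time of a job before its start. We may therefore assign service times from an i.i.d.\ sequence, in the order of the starts from the beginning of the window. Let $\mathcal E$ be the event that at least $K$ of the first $\lceil n^2/16\rceil$ terms of this sequence equal $n^2+1$. As $n\to\infty$, $\Pp(\mathcal E)$ tends to the probability that a Poisson variable of mean $1/16$ is at least $K$, which is positive.

We claim that, for large $n$, on $\mathcal E$ the window contains $r=\lceil L/(2K)\rceil$ consecutive blocked slots. If $K$ jobs of size $n^2+1$ start in the first half of the window, then the whole second half is blocked, since $n^2+1>2L$. Suppose that fewer than $K$ do. Every maximal run of blocked slots in the first half, except possibly one at its beginning, directly follows such a start. Thus, there are at most $K$ runs. If each is shorter than $L/(2K)$, then the first half has at least $L/2$ unblocked slots, in at most $K+1$ runs. By (ii), it then contains at least
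\begin{align}
\Big(\frac L{4n}-K-1\Big)(n-K)=(1+o(1))\frac{n^2}8
\end{align}
starts. For large $n$, on $\mathcal E$, at least $K$ of these jobs have size $n^2+1$, which is a contradiction. This proves the claim.

By (i), a job that arrives during these $r$ blocked slots is not served during them. Thus, each user holds at most two jobs in these slots, and holds one of them for at least $r/2$ slots. Its ages add up to at least $(r/2)(r/2-1)/2$. Since this applies to every window,
\begin{align}
\Delta^{\mathrm{avg},\mathrm{WI}}\geq\frac{\Pp(\mathcal E)\,n\,r(r-2)}{16L}.
\end{align}
As $r\geq L/(2K)$ and $L=\lfloor n^2/2\rfloor$, the right side is at least $\kappa_Kn^3$ for some $\kappa_K>0$ and all large $n$.
\end{proof}

\section{Conclusion}
We proved that the age of job problem is indexable for every service time distribution with finite variance, and we obtained its Whittle index in closed form. The proof splits the control of a job into one stopping problem per idle slot. Under Assumption~\ref{as:1}, it also determines the passive sets for nonlinear penalties and Markov job progress. For the weighted age, we gave a distribution-free bound on the optimality gap of the WS policy, and we showed that the WI policy can lose a factor linear in the number of users when the variance grows with that number. We leave open whether a simple policy has a purely multiplicative guarantee when arrivals are rare.

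\begin{thebibliography}{99}
\bibitem{BU} S.~Banerjee and S.~Ulukus, ``Preemptive scheduling for age of job minimization in task-specific machine networks,'' arXiv:2602.02435, 2026.
\bibitem{Whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.
\bibitem{survey} ``Timeliness: A metric whose time has come,'' arXiv:2612.39811.
\bibitem{Kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' arXiv:1801.01803, 2018.
\bibitem{Hsu} Y.-P.~Hsu, ``Age of information: Whittle index for scheduling stochastic arrivals,'' arXiv:1801.03422, 2018.
\bibitem{TM} V.~Tripathi and E.~Modiano, ``A Whittle index approach to minimizing functions of age of information,'' arXiv:1908.10438, 2019.
\bibitem{NM} J.~Ni\~no-Mora, ``Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis,'' \emph{Mathematics}, vol.~11, art.~4394, 2023.
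\bibitem{OS} T.~Z.~Ornee and Y.~Sun, ``Remote estimation of Gauss-Markov processes over multiple channels: A Whittle index policy,'' arXiv:2305.04809, 2023.
\bibitem{SC} Y.~Sun and B.~Cyr, ``Sampling for data freshness optimization: Non-linear age functions,'' \emph{J. Commun. Netw.}, vol.~21, no.~3, 2019.
\bibitem{AdV} A.~Anand and G.~de~Veciana, ``A Whittle's index based approach for QoE optimization in wireless networks,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~2, no.~1, 2018.
\bibitem{Aalto24} S.~Aalto, ``Whittle index approach to the multi-class queueing systems with convex holding costs and IHR service times,'' \emph{Math. Methods Oper. Res.}, vol.~100, no.~3, pp.~603--634, 2024.
\bibitem{Aalto26} S.~Aalto, ``Dynamic scheduling with convex delay costs revisited,'' \emph{Queueing Syst.}, vol.~110, no.~1, art.~2, 2026.
\bibitem{Li} Z.~Li, K.~Gurushankar, M.~Harchol-Balter, and A.~Scheller-Wolf, ``Improving upon the generalized $c\mu$ rule: A Whittle approach,'' arXiv:2504.10622, 2025.
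\bibitem{KS} I.~Karatzas and S.~E.~Shreve, ``Connections between optimal stopping and singular stochastic control I. Monotone follower problems,'' \emph{SIAM J. Control Optim.}, vol.~22, no.~6, 1984.
\bibitem{Topkis} D.~M.~Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, no.~2, 1978.
\bibitem{Gittins} J.~C.~Gittins, ``Bandit processes and dynamic allocation indices,'' \emph{J. Roy. Statist. Soc. B}, vol.~41, no.~2, 1979.
\bibitem{SH} Z.~Scully and M.~Harchol-Balter, ``The Gittins policy in the M/G/1 queue,'' in \emph{Proc. WiOpt}, 2021.
\bibitem{WW} R.~R.~Weber and G.~Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol.~27, no.~3, pp.~637--648, 1990.
\bibitem{FTVA} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Restless bandits with average reward: Breaking the uniform global attractor assumption,'' arXiv:2306.00196, 2023.
\bibitem{ZHW} X.~Zhang, Y.~Hong, and W.~Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' arXiv:2502.06072, 2025.
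\bibitem{Hong26} Y.~Hong, X.~Zhang, Q.~Xie, Y.~Chen, and W.~Wang, ``Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs,'' arXiv:2609.38132, 2026.
\bibitem{Strauch} R.~E.~Strauch, ``Negative dynamic programming,'' \emph{Ann. Math. Statist.}, vol.~37, no.~4, 1966.
\bibitem{Puterman} M.~L.~Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\end{thebibliography}

\end{document}
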